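# Asymptotic Equivalence of Sparse Density Estimation and Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study a $d$-dimensional density that is a known product baseline times an $s$-smooth function of $r\ge2$ unknown coordinates. We ask when a sample of size $n$ from it poses the same statistical problem as sparse nonparametric regression. For $d=n^\gamma$ there is a sharp threshold. If $(r-1)\gamma+r/(2s)<1$, then density estimation, Gaussian regression with random design and Gaussian white noise are asymptotically equivalent in Le Cam's sense. Every procedure and every lower bound then transfers among them, for every bounded loss. If $(r-1)\gamma+r/(2s)>1$, none of the three can be simulated from either of the others. The threshold is reached when the number of statistically visible Fourier coefficients equals the number $nd$ of entries in the data matrix.

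**Keywords:** nonparametric density estimation, sparsity, Le Cam distance, high dimensionality

## 1 Introduction

Suppose that $n$ independent observations are drawn from an unknown density $f$ in a large dimension $d$. To make estimation feasible, Liu, Lafferty and Wasserman [1] proposed the sparsity condition

$$f(x)=g(x_R)\,b(x),\qquad |R|\le r,\tag{1}$$

where $b$ is a baseline and both $g$ and $R$ are unknown. They carried the rodeo, a method designed for sparse regression [2], over to this model. Behind their work lies a general question. Is sparse density estimation the same problem as sparse regression, so that *every* method carries over?

Le Cam's theory [3] makes the question precise. In one dimension, regression and density estimation are both equivalent to white noise when the smoothness exceeds $1/2$. This is due to Brown and Low [4] and Nussbaum [5]; see also [6, 7]. Brown and Zhang [8] showed that $1/2$ is sharp. Ray and Schmidt-Hieber [9] found the rate of the approximation, and noted that multivariate densities require different techniques. Reiß [10] treated regression in fixed dimension with smoothness above $d/2$. Jirak, Meister and Rohde [11] treated additive regression, which has no interactions. None of these results covers an unknown set of interacting variables in growing dimension.

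We answer the question for periodic Hölder classes of smoothness $s$, every $r\ge2$ and $d=n^\gamma$. Apart from the case of equality, the models are equivalent if and only if

$$(r-1)\gamma+\frac r{2s}<1.\tag{2}$$

The condition has a simple meaning. About $d^rn^{r/(2s)}$ Fourier coefficients can be as large as the noise level $n^{-1/2}$, and (2) says that this number is less than $nd$. Rates of estimation give no hint of such a threshold. The minimax rate of sparse regression is unaffected by the dimension until $\log d$ is a power of $n$ [12].

The main difficulty is to prove equivalence all the way up to (2). There the sufficient statistic has far more than $n$ coordinates, so the approximation spaces of [10] are not available. Known central limit theorems also fall short. A Wishart matrix is close to Gaussian in total variation only when $n\gg d^3$ [13], and the theorem of [14] for tensors of order $r$ requires $n\gg d^{2r-1}$.

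Our proof rotates the empirical Fourier coefficients into Gaussian ones, one block at a time. The cost of a rotation is the error in Stein's identity in the single direction of the true parameter. We bound it by iterating a variance inequality, an idea from higher order concentration and higher order Stein kernels [15, 16], and by Malliavin's integration by parts [17]. The passage from local to global equivalence follows [5].

Section 2 defines the experiments, and Section 3 describes a local model to which they reduce. Section 4 gives examples. Section 5 contains the lemmas and the two theorems, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 The Three Experiments

Take the baseline to be uniform on $[0,1]^d$; other baselines are discussed in Section 4. Fix $r\ge2$, $s>0$ and $L>1$, and let $d\ge r$. Let $\mathcal F$ be the set of periodic densities $g\ge1/L$ that depend on at most $r$ coordinates and have Hölder norm at most $L$. This norm is the sum of the sup norms of the derivatives of order at most $\ell=\lceil s\rceil-1$ and of the $(s-\ell)$-Hölder seminorms of those of order $\ell$.

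We compare three experiments indexed by $g\in\mathcal F$.

- *Density estimation* $\mathcal D_n$: observe $X_1,\dots,X_n$ drawn independently from $g$.
- *Regression* $\mathcal R_n$: observe $n$ independent pairs $(X_i,Y_i)$, where $X_i$ is uniform and $Y_i\mid X_i\sim N(2\sqrt{g(X_i)},1)$.
- *White noise* $\mathcal W_n$: observe $dY=2\sqrt g\,dx+n^{-1/2}dW$ on $[0,1]^d$.

For experiments $\mathcal E=(P_\theta)$ and $\mathcal E'=(P'_\theta)$, the deficiency and the Le Cam distance are

$$\delta(\mathcal E,\mathcal E')=\inf_{\mathsf K}\sup_\theta\mathrm{TV}(\mathsf KP_\theta,P'_\theta),\qquad\Delta(\mathcal E,\mathcal E')=\max\{\delta(\mathcal E,\mathcal E'),\delta(\mathcal E',\mathcal E)\},$$

where $\mathsf K$ ranges over Markov kernels. We use Le Cam's randomization criterion [3, 18]. For dominated experiments on Polish spaces, $\Delta$ is the supremum of the absolute difference of Bayes risks over finitely supported priors, finite action sets and losses in $[0,1]$.

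## 3 The Local Model

We write $a\lesssim b$ if $a\le C(\log n)^Cb$, where $C$ depends only on fixed parameters. A quantity is *polynomially small* if it is $O(n^{-c})$ for some $c>0$.

### 3.1 Frequency Blocks

Suppose that $d=O(n^\gamma)$ and (2) holds. Then $s>r/2\ge1$. Put

$$m_1=\lceil n^{1/(2s+r)}\rceil,\qquad m_2=\lceil n^{2/(4s+r)}\rceil,\qquad\rho=m_1^{-s}.$$

Choose $M\asymp n^{1/(2s)+c_0}$ with $M/m_1$ a power of two. Take $c_0>0$ small enough that $\eta$ is polynomially small, where

$$D=d^{r-1}M^r,\qquad\eta=D/n.$$

For $\nu\in\mathbb Z^d$ let $|\nu|$ be the maximum norm. Given a set $J$ of at most $r$ coordinates, representing variables already known to be relevant, let

$$\mathcal N_J=\{\nu:\ 0<|\nu|\le M,\ |J\cup\operatorname{supp}\nu|\le r\}.$$

The *type* of $\nu$ is $(k,m)$, where $k=|\operatorname{supp}\nu\setminus J|$ and $m$ is the least of $m_1,2m_1,4m_1,\dots,M$ with $|\nu|\le m$. A *block* is the set of all frequencies of one type. List the blocks as $B_1,\dots,B_T$ in nondecreasing order of $d^km^r$. Here $T=O(\log n)$.

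### 3.2 The Local Experiments

A *local class* is a set of real trigonometric polynomials $h$ with frequencies in $\mathcal N_J$, each depending on at most $r$ coordinates. We require that the part $h_B$ of $h$ in a block $B$ of type $(k,m)$ satisfy, uniformly,

$$\|h_B\|_\infty\lesssim\rho,\qquad\|h_B\|_2\lesssim m^{-s},\qquad\|h_B\|_2\lesssim m_2^{-s}\ \text{ if }k=r.\tag{3}$$

A *row* is a pair $(\varepsilon,X)$. Under the reference law $P_0$, the point $X$ is uniform and the mark $\varepsilon$ is independent of it. For density estimation $\varepsilon\equiv1$. For regression, $\varepsilon$ is standard normal conditioned on $|\varepsilon|\le\log n$.

In the experiment $\mathcal S_n$ we observe $n$ independent rows with $P_0$-density proportional to $e^{\varepsilon h(x)}$. In $\mathcal G_n$ we observe $dY=h\,dx+n^{-1/2}dW$.

## 4 Examples

**Example 1** (Two derivatives). Let $s=2$, the smoothness considered in [1]. The critical dimension is $n^{1/2}$ for $r=2$ and $n^{1/8}$ for $r=3$. For $r=4$, any polynomial growth of $d$ destroys equivalence.

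**Example 2** (Very smooth densities). If $d=n^{1/(r-1)}$, equivalence fails for every $s$. Yet the metric entropy of $\mathcal F$ exceeds that of a single $r$-variate Hölder ball by only $O(\log n)$.

**Example 3** (Other baselines). Let $b$ in (1) be a known product density, such as a normal density with diagonal covariance. Applying the marginal distribution functions makes $b$ uniform and preserves $R$. The theorems then apply, with the conditions on $g$ imposed on that scale.

## 5 Asymptotic Properties

The positive and negative results use the following assumptions, respectively.

**Assumption 1 (A1)** *$d=O(n^\gamma)$ for some $\gamma\ge0$ with $(r-1)\gamma+r/(2s)<1$.*

**Assumption 2 (A2)** *$d\ge n^\gamma$ for some $\gamma\ge0$ with $(r-1)\gamma+r/(2s)>1$.*

A1 is in force in the lemmas.

**Lemma 1** *Suppose that $\Delta(\mathcal S_n,\mathcal G_n)\to0$ on local classes, uniformly in $J$, for both laws of the mark. Then $\Delta(\mathcal D_n,\mathcal W_n)\to0$ and $\Delta(\mathcal R_n,\mathcal W_n)\to0$.*

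**Lemma 2** *Let $Z_\tau$, $0\le\tau\le\pi/2$, be random vectors on $(\Omega,P)$ that are continuously differentiable in $\tau$. Suppose $\sup_\tau(|Z_\tau|+|\dot Z_\tau|)$ has all exponential moments. Let $\mathcal E_\tau$ consist of the laws $dP_{\theta,\tau}\propto e^{\theta\cdot Z_\tau}dP$, $\theta\in\Theta$. Then*

$$\Delta(\mathcal E_0,\mathcal E_{\pi/2})\le\frac\pi2\ \sup_{0<\tau<\pi/2}\ \sup_{\theta\in\Theta}\ \sup_{0\le f\le1}\big|\mathbf{Cov}_{\theta,\tau}\big(\theta\cdot\dot Z_\tau,\,f(Z_\tau)\big)\big|.$$

For the remaining lemmas fix $\mathcal N=B_1\cup\dots\cup B_t$, and let $B=B_t$ have type $(k,m)$. Let $V$ be the real Euclidean space of vectors $z\in\mathbb C^{\mathcal N}$ with $z_{-\nu}=\bar z_\nu$. Define

$$v(x)=n^{-1/2}\big(e^{2\pi i\nu\cdot x}\big)_{\nu\in\mathcal N}\in V,\qquad\text{so that}\quad\int v\,dx=0,\quad n\int vv^Tdx=I.$$

Norms of derivatives and tensors are Hilbert–Schmidt norms unless marked otherwise.

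For $1\le\lambda\le M$ define weights $\omega_\nu=\min(\lambda,M/|\nu|)$. Regard $\omega$ as a diagonal matrix and put $y(x)=\omega v(x)$. When $\lambda=1$ we have $\omega=I$. Let

$$N_j(\alpha)=\sum_{\nu_1,\dots,\nu_j\in\mathcal N:\ \nu_1+\dots+\nu_j=\alpha}\ \prod_{i=1}^j\omega_{\nu_i}^2.$$

For a function $\psi$ and a tensor $a$, Parseval's identity and Cauchy–Schwarz give

$$\Big\|\int\psi\,y^{\otimes j}dx\Big\|^2=n^{-j}\sum_\alpha|\widehat\psi(\alpha)|^2N_j(\alpha),\qquad\mathbf{Var}_x\big(a[y^{\otimes j}]\big)\le\|a\|^2\,n^{-j}\max_{\alpha\ne0}N_j(\alpha),\tag{4}$$

where $\mathbf{Var}_x$ refers to uniform $x$.

**Lemma 3** *Let $j$ be fixed.*

*(a) $N_j(\alpha)\lesssim\lambda^2D^{j-1}$ for $\alpha\ne0$, and $N_j(0)\lesssim d\lambda^2D^{j-1}$.*

*(b) If $\lambda=1$, $j\ge2$ and $\alpha\in B$, then $N_j(\alpha)\lesssim Q_BD^{j-2}$, where*

$$Q_B=d^{(r-1)/2}m^r+\mathbb 1\{k=r\}\,d^{r/2}m^{r-1}.$$

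Now let the rows be independent with $P_0$-density $q\propto e^{\varepsilon u(x)}$. Here $u$ is any real trigonometric polynomial of degree at most $M$ in at most $r$ variables, with $\|u\|_\infty\lesssim\rho$. Thus $\|q-1\|_\infty\lesssim\rho$. We write $\mathbf E$ for expectation under this law and $\mathbf E_0$ for expectation under $P_0$. With $\xi$ an independent standard Gaussian vector in $V$, put

$$Z^c=\sum_{i\le cn}\varepsilon_iv(X_i)+\frac{\sqrt c}{n}\,\xi\quad(0<c\le1),\qquad Z=Z^1.$$

Call $\lambda$ *admissible* if the following holds for each fixed $c$. For every measurable map $\phi$ from $V$ into the unit ball of any Euclidean space, the function

$$F(z)=\mathbf E\,\phi(z+\omega Z^c)$$

satisfies $\sup_z\|\nabla F(z)\|\lesssim1$, uniformly in $\phi$ and in the target space.

**Lemma 4** *Let $\lambda$ be admissible, and let $c,\phi,F$ be as above. Put $\Lambda=\nabla F(0)$ and $\Psi(\varepsilon,x)=\mathbf E[\phi(\omega Z^c)\mid\varepsilon_1=\varepsilon,X_1=x]$. Then $\mathbf E_0|\Psi-\mathbf E\Psi|^2\lesssim1/n$. Moreover, for a fixed integer $K$,*

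$$\Psi(\varepsilon,x)=\sum_{j=0}^Ka_j(\varepsilon)\big[y(x)^{\otimes j}\big]+e(\varepsilon,x),\tag{5}$$

*where $\|a_j(\varepsilon)\|\lesssim1$, $\ \mathbf E_0|e|^2\lesssim n^{-6}$ and $\ \mathbf E_0\|a_1(\varepsilon)-\varepsilon\Lambda\|^2\lesssim d\lambda^2/n$.*

**Lemma 5** *The value $\lambda=1$ is admissible.*

**Lemma 6** *Let $h$ belong to a local class and put $\theta_B=n\int h_Bv\,dx$, so that $\theta_B\cdot v=h_B$. For measurable $\phi:V\to[0,1]$, let $\Lambda$ be the gradient at $0$ of $z\mapsto\mathbf E\phi(z+Z)$. Then*

$$\big|\mathbf{Cov}(\theta_B\cdot Z,\phi(Z))-\Lambda\theta_B\big|$$

*is polynomially small, uniformly in $J,B,h,u$ and $\phi$.*

**Theorem 1** *Under A1, the Le Cam distance between any two of $\mathcal D_n$, $\mathcal R_n$ and $\mathcal W_n$ tends to zero.*

*Proof:* By Lemma 1 and the triangle inequality, it suffices to compare $\mathcal S_n$ with $\mathcal G_n$. Let $\mathcal H_t$ be the experiment in which we observe $n$ rows with density proportional to $\exp\{\varepsilon(h_{B_1}+\dots+h_{B_t})\}$, and independently observe $h_{B_{t+1}}+\dots+h_{B_T}$ in white noise of level $n^{-1/2}$. Then $\mathcal H_T$ is equivalent to $\mathcal S_n$, and $\mathcal H_0$ to $\mathcal G_n$. Since $T=O(\log n)$, it is enough to show that $\Delta(\mathcal H_t,\mathcal H_{t-1})$ is polynomially small. The blocks after $B=B_t$ form a common independent factor, which we drop.

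Let the rows have law $P_0$, and let $G$ be an independent standard Gaussian vector in the coordinates of $B$. Write $Z=(Z_-,Z_B)$ and define

$$Z_\tau=(Z_-,\ \cos\tau\,Z_B+\sin\tau\,G),\qquad\theta=n\int hv\,dx.$$

Under the tilt $e^{\theta\cdot Z_\tau}$ the rows, $\xi$ and $G$ remain independent. The rows have density proportional to $e^{\varepsilon u}$ with

$$u=h_{B_1}+\dots+h_{B_{t-1}}+\cos\tau\,h_B.$$

The mean of $G$ is $\sin\tau\,\theta_B$, and the mean of $\xi$ has norm at most $|\theta|/n\le n^{-1/2}$. So $\mathcal E_0$ and $\mathcal E_{\pi/2}$ are within $n^{-1/2}$ of $\mathcal H_t$ and $\mathcal H_{t-1}$.

Given $0\le f\le1$, set $\phi(z)=\mathbf Ef(z_-,\cos\tau\,z_B+\sin\tau\,G)$ under the tilted law, and define $\Lambda$ as in Lemma 6. Gaussian integration by parts gives $\mathbf{Cov}(\theta_B\cdot G,f(Z_\tau))=\tan\tau\,\Lambda\theta_B$. Hence

$$\mathbf{Cov}\big(\theta\cdot\dot Z_\tau,f(Z_\tau)\big)=\sin\tau\,\big\{\Lambda\theta_B-\mathbf{Cov}(\theta_B\cdot Z,\phi(Z))\big\}.$$

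The mean of $\xi$ only translates $\phi$, so Lemma 6 applies. Lemma 2 completes the proof. ■

**Theorem 2** *Under A2, $\liminf_n\delta(\mathcal E_n,\mathcal E_n')>0$ for each of the six ordered pairs of distinct experiments among $\mathcal D_n$, $\mathcal R_n$ and $\mathcal W_n$.*

## 6 Conclusions

Below the threshold (2), sparse density estimation and sparse regression are one statistical problem. Above it they differ from each other and from white noise, although particular procedures and rates may still agree.

We have not treated equality in (2), the case $r=1$, nonperiodic classes, or baselines with unknown parameters. The kernels in Theorem 1 come from the randomization criterion, and we do not know whether they can be computed efficiently.

## A Derivation of the Local Model

This appendix proves Lemma 1. We use two classical facts about functions of $r$ variables. Fourier partial sums over $|\nu|\le m$ have Lebesgue constant $O(\log^rm)$. An $s$-Hölder function is uniformly within $O(m^{-s})$ of a trigonometric polynomial of degree $m$.

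*A pilot estimator.* Put $\psi=g$ in $\mathcal D_n$ and $\psi=2\sqrt g$ in the other two experiments. Let $\psi_S$ be the part of its Fourier series with $\operatorname{supp}\nu=S$. It vanishes unless $S\subseteq R$. The empirical Fourier coefficients are unbiased, with covariance matrix at most $CI/n$.

Estimate $\psi_S$ by $\widehat\psi_S$, using the frequencies $|\nu|\le m_1$. Bernstein's inequality, with a union bound over a fine grid and over $S$, gives

$$\max_{|S|\le r}\|\widehat\psi_S-\psi_S\|_\infty\le\rho'$$

with probability tending to one, for a deterministic $\rho'\lesssim\rho$.

Also estimate $\|\psi_S\|_2^2$ by the inner product of two independent vectors of empirical coefficients with $|\nu|\le m_2$. The bias is $O(m_2^{-2s})$ and the variance is $O(m_2^r/n^2+\|\psi_S\|_2^2/n)$. Thresholding the median over $\lceil\log^2n\rceil$ subsamples gives a test. With probability tending to one, simultaneously for all $|S|\le r$, it accepts when $\psi_S=0$, and acceptance implies $\|\psi_S\|_2\lesssim m_2^{-s}$.

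Let $J$ be the union of the sets $S$ for which the test rejects or $\|\widehat\psi_S\|_\infty>\rho'$. On the good event $J\subseteq R$, and $\sum_{S\subseteq J}\widehat\psi_S$ yields a function $\widehat g$ of $x_J$ with $\|\widehat g-g\|_\infty\lesssim\rho$. The marginal of $g$ on $J$ belongs to $\mathcal F$ and is equally close to $\widehat g$. Take a finite $\rho$-net of the members of $\mathcal F$ that depend only on $x_J$, and let $g_0$ be its point nearest to $\widehat g$.

The pilot $(J,g_0)$ takes finitely many values. With probability tending to one, uniformly in $g$,

$$J\subseteq R,\qquad\|g-g_0\|_\infty\lesssim\rho,\qquad\|g-1\|_2\lesssim m_2^{-s}\ \text{ if }J=\emptyset.\tag{6}$$

*Splitting.* Let $\mathcal E$ be $\mathcal D$ or $\mathcal R$, and suppose it is asymptotically equivalent to $\mathcal W$ uniformly over the sets (6). Split $n=n'+n''$ into halves. Compute the pilot from the first half, keep that half, and apply the local kernels to the second. This gives $\Delta(\mathcal E_n,\mathcal E_{n'}\otimes\mathcal W_{n''})\to0$.

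Now compute the pilot from $\mathcal W_{n''}$ and replace the first half in the same way. By sufficiency, $\mathcal W_{n'}\otimes\mathcal W_{n''}$ is equivalent to $\mathcal W_n$. It remains to treat the sets (6).

*Density estimation.* Let $\mathsf T$ be the Knothe–Rosenblatt map of $g_0$, which replaces the coordinates in $J$ by their successive conditional distribution functions. It is a diffeomorphism of the torus with Jacobian determinant $g_0$. Since $s>1$ and $g_0\ge1/L$, both $\mathsf T$ and its inverse have bounded $s$-Hölder norm in these coordinates.

The point $\mathsf T(X)$ has density $\tilde g=(g/g_0)\circ\mathsf T^{-1}$. The unitary map $\psi\mapsto(\psi/\sqrt{g_0})\circ\mathsf T^{-1}$ sends $2\sqrt g$ to $2\sqrt{\tilde g}$. So we may replace $g$ by $\tilde g$ in both $\mathcal D_n$ and $\mathcal W_n$.

The function $w=\log\tilde g$ depends only on $x_R$ and has bounded Hölder norm. Also $\|w\|_\infty\lesssim\rho$ and $|\int w|\lesssim\rho^2$. Let $h$ be its Fourier sum over $0<|\nu|\le M$. The two classical facts and (6) give (3), because $k=r$ forces $J=\emptyset$.

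The Hellinger distance between $\tilde g$ and $e^h/\int e^h$ is $O(M^{-s})$, and $\|2\sqrt{\tilde g}-2-h\|_2\lesssim M^{-s}+\rho^2$. Both are $o(n^{-1/2})$. Hence $\mathcal D_n$ and $\mathcal W_n$ are within $o(1)$ of $\mathcal S_n$ and $\mathcal G_n$.

*Regression.* Subtract $2\sqrt{g_0}$, leaving the mean function $w=2\sqrt g-2\sqrt{g_0}$. Write $w=\mu+w_0$ with $\int w_0=0$. Given the design, $\bar Y$ is independent of the residuals $Y_i-\bar Y$, whose law does not involve $\mu$. The expected total variation distance of its conditional law from $N(\mu,1/n)$ is at most $\|w_0\|_2\to0$.

So, up to $o(1)$, the experiment is the product of $N(\mu,1/n)$ and the experiment of the design and residuals. By the same argument with $\mu=0$, the latter is within $o(1)$ of regression with mean $w_0$. White noise factors in the same way, so we may take $\mu=0$.

Define $h$ from $w$ as before. With $\varepsilon$ denoting the response, a row has density $e^{\varepsilon w-w^2/2}$ relative to the standard normal times the uniform law. Replace $w$ by $h$, replace $e^{-h^2/2}$ by a normalizing constant, and condition on $|\varepsilon|\le\log n$. Each step costs $o(n^{-1/2})$ in Hellinger distance. This gives $\mathcal S_n$, and white noise again reduces to $\mathcal G_n$. ■

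## B Proofs

**Proof of Lemma 2.** Fix a finite decision problem with prior $\pi$ and loss $\ell$, and let $L_{\theta,\tau}=dP_{\theta,\tau}/dP$. The Bayes risk is

$$\mathcal B(\tau)=\int\min_a\sum_\theta\pi_\theta\,\ell(\theta,a)L_{\theta,\tau}\,dP.$$

It is Lipschitz in $\tau$, and a Bayes rule at $\tau$ has the form $a^*(Z_\tau)$. The average risk of this fixed rule in $\mathcal E_{\tau'}$ is differentiable in $\tau'$. It is at least $\mathcal B(\tau')$, with equality at $\tau'=\tau$. Wherever $\mathcal B$ is differentiable, therefore,

$$\mathcal B'(\tau)=\sum_\theta\pi_\theta\,\mathbf{Cov}_{\theta,\tau}\big(\theta\cdot\dot Z_\tau,\ \ell(\theta,a^*(Z_\tau))\big).$$

Integrate and apply the randomization criterion. ■

**Proof of Lemma 3.** (a) Since $r\ge2$, we have $d\lambda^2\le D$. For each coordinate $l$,

$$\sum_{\nu:\,\nu_l\ne0}\omega_\nu^2\le C\sum_{p=1}^rd^{p-1}\sum_{a=1}^Ma^{p-1}\frac{M^2}{a^2}\lesssim D.\tag{7}$$

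Let $b_j=\max_{\alpha\ne0}N_j(\alpha)$. Then $b_1\le\lambda^2$ and $N_1(0)=0$. Summing over the first frequency gives $N_j(0)\lesssim dD\,b_{j-1}$.

If $\alpha_l\ne0$, then some frequency in the tuple has a nonzero $l$th entry. Sum over that frequency, separating the case in which it equals $\alpha$. This gives $b_j\lesssim Db_{j-1}+\lambda^2N_{j-1}(0)$, and (a) follows by induction.

(b) Fix the numbers $k_i=|\operatorname{supp}\nu_i\setminus J|$, labelled so that $k_1\le k_2\le\dots\le k_j$. This costs a constant factor. By the ordering of the blocks,

$$|\nu_i|\le\mu_i:=\min\{M,\ m\,d^{(k-k_i)/r}\}.$$

Suppose the tuple uses $p$ coordinates outside $J\cup\operatorname{supp}\alpha$. Each must be used at least twice, and each coordinate of $\operatorname{supp}\alpha\setminus J$ at least once. Therefore

$$2p+k\le k_1+\dots+k_j.\tag{8}$$

There are $O(d^p)$ choices of supports. Given these, there are $O(\mu_i^r)$ choices of $\nu_i$ for each $i\ge2$, and $\nu_1$ is then determined. The count is at most a constant times

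$$d^{-k/2}\cdot d^{k_2}\mu_2^r\cdot\prod_{i\ge3}d^{k_i/2}\mu_i^r\ \le\ d^{k/2}m^rD^{j-2},$$

where we used $d^{r/2}M^r\le D$. This proves (b) for $k<r$.

Let $k=r$. If (8) is strict, we gain a factor $d^{-1/2}$. If it is an equality, each coordinate of $\operatorname{supp}\alpha$ is used exactly once, and the corresponding entry is forced. When one of these entries lies in some $\nu_i$ with $i\ge2$, we gain a factor $1/\mu_i\le1/m$. Otherwise $k_1=r$, so all the $k_i$ are equal, and we may exchange the labels 1 and 2. ■

**Proof of Lemma 4.** Let $\phi_1(z)=\mathbf E\phi(z+\omega Z')$, where $Z'$ is $Z^c$ with the rows $i\le cn/2$ removed. The vector $Z'$ contains $K+1$ independent copies of $Z^{c/(2K+2)}$ as summands. Apply admissibility to them in turn, each time to the tensor of derivatives obtained so far. This shows that all derivatives of $\phi_1$ of order at most $K+1$ are $\lesssim1$. The same then holds for

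$$F_1(z)=\mathbf E\,\phi_1\Big(z+\sum_{2\le i\le cn/2}\varepsilon_iy(X_i)\Big).$$

We have $\Psi(\varepsilon,x)=F_1(\varepsilon y(x))$ and $\Lambda=\mathbf E\nabla F_1(\varepsilon_1y(X_1))$.

For a symmetric function of $p$ independent, identically distributed rows, the conditional expectation given one row has at most $1/p$ of the variance. Indeed, the centered conditional expectations given the different rows are orthogonal projections onto orthogonal subspaces. Apply this to $\phi_1$ and $\nabla\phi_1$, and use $q\ge1/2$, to get

$$\mathbf E_0|\Psi-\mathbf E\Psi|^2\lesssim\frac1n,\qquad\mathbf E_0\|\nabla F_1(\varepsilon y(X))-\Lambda\|^2\lesssim\frac1n.\tag{9}$$

Fix $\varepsilon$. Choose symmetric tensors $a_K,\dots,a_0$ in turn so that

$$H(z)=F_1(\varepsilon z)-\sum_{j=0}^Ka_j[z^{\otimes j}]$$

satisfies $\int\nabla^jH(y(x))\,dx=0$ for $0\le j\le K$. By (4) and Lemma 3(a), $\|\int y^{\otimes j}\|^2\lesssim d\lambda^2/n\le1$ for $j\ge1$. Hence $\|a_j\|\lesssim1$. The equation for $j=1$ is

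$$a_1=\varepsilon\int\nabla F_1(\varepsilon y)\,dx-\sum_{j\ge2}j\,a_j\Big[\int y^{\otimes(j-1)}dx\Big].$$

With (9), this gives the bound on $a_1-\varepsilon\Lambda$.

It remains to bound $e=H(y(x))$. For uniform $X$, let $\beta_j$ be the mean of $\|\nabla^jH(y(X))\|^2$. Let $\Delta_l$ be the change in $y(X)$ when the $l$th coordinate of $X$ is resampled. By (7), $|\Delta_l|^2\lesssim\eta$. The vector $\Delta_l$ is supported on $\{\nu:\nu_l\ne0\}$, and each $\nu$ lies in at most $r$ of these sets. Restricting one slot of a tensor $A$ to these sets gives

$$\sum_{l=1}^d\|A[\Delta_l^{\otimes i}]\|^2\lesssim\eta^i\|A\|^2\qquad(i\ge1).\tag{10}$$

Since $\nabla^jH(y(X))$ is centered, the Efron–Stein inequality bounds $\beta_j$ by the sum over $l$ of the mean of $\|\nabla^jH(y+\Delta_l)-\nabla^jH(y)\|^2$. Expand by Taylor's formula, using $\|\nabla^{K+1}H\|\lesssim1$ for the remainder and (10) for the other terms:

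$$\beta_j\lesssim\sum_{i=1}^{K-j}\eta^i\beta_{j+i}+d\,\eta^{K+1-j}\qquad(0\le j\le K).$$

Downward induction gives $\beta_j\lesssim d\,\eta^{K+1-j}$. The factor $d$ is paid only once, so $\beta_0\lesssim n^{-6}$ for a large fixed $K$. ■

**Proof of Lemma 5.** We show that $\lambda=M$ is admissible and then lower $\lambda$.

*Step 1.* Let $\lambda=M$, so that $\omega_\nu=M/|\nu|$. Rescale the torus so that $\partial_l=M^{-1}\partial/\partial x_l$. The entries of $\partial_ly$ and $\partial_l\partial_{l'}y$ are $O(n^{-1/2})$. They vanish unless $\operatorname{supp}\nu$ contains the differentiated coordinates.

Regard $\omega Z^c$ as a function of the $X_i$ and $\xi$, with the marks held fixed, and let $A$ be its Jacobian matrix. Put

$$\Gamma=AA^T=\sum_{i,l}\varepsilon_i^2\,\partial_ly(X_i)\,\partial_ly(X_i)^T+\frac c{n^2}\omega^2,\qquad\Gamma_2=\sum_{i,l,l'}\varepsilon_i^2\,\partial_l\partial_{l'}y(X_i)\,\partial_l\partial_{l'}y(X_i)^T.$$

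By the support argument used for (10), each row contributes a matrix of operator norm $\lesssim\eta$ to either sum. Orthogonality of the Fourier basis and $1/2\le q\le2$ show that the row sum in $\Gamma$ has mean at least $I/C$, and that $\mathbf E\Gamma_2\preceq CI$.

We use the matrix Chernoff inequalities [19] for a sum $\Sigma$ of independent positive semidefinite $p\times p$ matrices of operator norm at most $\beta$. If $\mathbf E\Sigma\succeq aI$, then $\Sigma\succeq aI/2$ except with probability $pe^{-a/(8\beta)}$. If $\mathbf E\Sigma\preceq bI$, then $\Sigma\preceq6bI$ except with probability $p2^{-6b/\beta}$.

Thus $\|\Gamma^{-1}\|_{\rm op}$ and $\|\Gamma_2\|_{\rm op}$ are bounded outside an event whose probability decays faster than every power of $n$. They are always at most $n^C$.

For $w\in V$ define the vector field $U=A^T\Gamma^{-1}w$. Then $AU=w$ and $|U|^2=w^T\Gamma^{-1}w$. Its derivative in any coordinate direction is

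$$\partial U=(I-A^T\Gamma^{-1}A)(\partial A)^T\Gamma^{-1}w-A^T\Gamma^{-1}(\partial A)U.$$

The first factor of the first term is an orthogonal projection, and the squares of $(\partial A)^T\Gamma^{-1}w$ sum over all directions to $w^T\Gamma^{-1}\Gamma_2\Gamma^{-1}w$. For the second term, the squares of $(\partial A)U$ sum to

$$\sum_{i,l}\varepsilon_i^2\Big|\sum_{l'}U_{il'}\,\partial_l\partial_{l'}y(X_i)\Big|^2\lesssim\frac1n\sum_i\sum_\nu\sum_{l'\in\operatorname{supp}\nu}U_{il'}^2\lesssim\eta|U|^2.$$

It follows that $\mathbf E|U|^2+\mathbf E\|\nabla U\|^2\lesssim|w|^2$.

Let $e^{-\Phi}$ be the joint density of the $X_i$ and $\xi$ given the marks. By Bernstein's inequality for trigonometric polynomials, $\|\nabla^2\Phi\|_{\rm op}\le C$ in the rescaled coordinates. The expression $U\cdot\nabla\Phi-\operatorname{div}U$ is linear in $w$; write it as $w\cdot\zeta$. Integration by parts gives

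$$\nabla F(z)\,w=\mathbf E\big[\phi(z+\omega Z^c)\,w\cdot\zeta\big],\qquad\mathbf E(w\cdot\zeta)^2=\mathbf E\operatorname{tr}\big((\nabla U)^2\big)+\mathbf E\,U^T\nabla^2\Phi\,U\lesssim|w|^2.$$

The first identity holds for smooth $\phi$. It extends to bounded $\phi$ by approximation, because of the Gaussian summand $\xi$.

Each component therefore satisfies $|\nabla F_a(z)|^2\lesssim\mathbf E\phi_a(z+\omega Z^c)^2$. Summing over $a$ shows that $M$ is admissible.

*Step 2.* Suppose $\lambda$ is admissible, and put $\lambda'=\max(1,\sqrt\eta\,\lambda)$. In (5), take the variance in $x$ and average over $\varepsilon$. The left side gives a quantity $\lesssim1/n$, and the term $\varepsilon\Lambda y$ gives $\mathbf E_0\varepsilon^2\,\|\Lambda\omega\|^2/n$.

By (4), Lemma 3(a) and $d\lambda^2/n\le\eta$, the term $(a_1-\varepsilon\Lambda)y$ and each term with $j\ge2$ give $\lesssim\eta\lambda^2/n$. The triangle inequality yields

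$$\|\Lambda\omega\|\lesssim\lambda'.$$

Now $\Lambda\omega$ is the gradient with respect to translations of $Z^c$ itself. The weights for $\lambda'$ satisfy $1/\omega'_\nu\le1/\omega_\nu+1/\lambda'$, so

$$\|\Lambda\omega(\omega')^{-1}\|\le\|\Lambda\|+\|\Lambda\omega\|/\lambda'\lesssim1.$$

Translating $\phi$ gives the same bound at every point. Hence $\lambda'$ is admissible. Since $\eta$ is polynomially small, a bounded number of such steps leads from $M$ to $1$. ■

**Proof of Lemma 6.** By Lemma 5 we may apply Lemma 4 with $\lambda=c=1$. By symmetry of the rows,

$$\mathbf{Cov}(\theta_B\cdot Z,\phi(Z))=n\,\mathbf E_0\big[q\,\varepsilon h_B\,(\Psi-\mathbf E\Psi)\big]+O(|\theta_B|/n).$$

Replacing $q$ by $1$ costs $\lesssim\sqrt n\rho^2$. Since $\int h_B=0$, the expansion (5) gives

$$n\,\mathbf E_0[\varepsilon h_B\Psi]=\mathbf E_0[\varepsilon a_1]\,\theta_B+n\sum_{j=2}^K\mathbf E_0[\varepsilon a_j]\Big[\int h_B\,v^{\otimes j}dx\Big]+O(n^{-1}).$$

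We have $|\theta_B|\lesssim\sqrt n\rho$ and $\mathbf E_0\varepsilon^2=1+O(n^{-2})$. So the first term differs from $\Lambda\theta_B$ by $\lesssim\sqrt d\,\rho$. By (4) and Lemma 3(b), the sum is $\lesssim\|h_B\|_2\sqrt{Q_B}$. The square of the total error is therefore

$$\lesssim n^{-1}+n\rho^4+d\rho^2+\|h_B\|_2^2\,Q_B.$$

We check each term. Put $x=2s>r$, and recall from A1 that $d^{r-1}=O(n^{(x-r)/x})$.

First, $n\rho^4\le n^{-(x-r)/(x+r)}$. Next, $d\rho^2$ is polynomially small because $(x-r)/x<x/(x+r)$.

By (3), the first part of $Q_B$ contributes

$$\lesssim m_1^{r-x}d^{(r-1)/2}\lesssim n^{-\frac{x-r}{x+r}+\frac{x-r}{2x}},$$

and the exponent is negative.

The second part occurs only for $k=r$, when $\|h_B\|_2^2\lesssim\max(m,m_2)^{-x}$. It contributes

$$\lesssim m_2^{r-1-x}d^{r/2}\lesssim n^{-\frac{2(x-r+1)}{2x+r}+\frac{r(x-r)}{2(r-1)x}}.$$

This exponent is also negative, because for $x\ge r$

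$$4(r-1)x(x-r+1)-r(x-r)(2x+r)=(r-2)\,x\,(2x-3r+2)+r^3\ge r^3-r(r-2)^2>0.\quad■$$

**Proof of Theorem 2.** We show that a vanishing deficiency would couple the score vectors of the two experiments, and that no such coupling exists.

Choose $r$ disjoint groups of $d_0=\max(1,\lfloor n^\gamma/r\rfloor)$ coordinates, and let $M_0=\lfloor c\,n^{1/(2s)}\rfloor$. Form all products with one factor from each group, where a factor is $\sqrt2\cos(2\pi\nu x_l)$ or $\sqrt2\sin(2\pi\nu x_l)$ with $1\le\nu\le M_0$. This gives $N=(2M_0d_0)^r$ bounded, centered, orthonormal functions $\chi_\alpha$. Write $\chi=(\chi_\alpha)$.

If $c$ is small and $n$ is large, all the densities $g_\alpha=1+n^{-1/2}\chi_\alpha$ belong to $\mathcal F$. By A2,

$$N\ge n^{1+c_1}d_0\qquad\text{for some }c_1>0.\tag{11}$$

Under the null $g=1$, define the score vectors

$$T^{\mathcal D}=n^{-1/2}\sum_i\chi(X_i),\qquad T^{\mathcal R}=n^{-1/2}\sum_i\varepsilon_i\chi(X'_i),\qquad T^{\mathcal W}=\int\chi\,dW.$$

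Here the $X'_i$ are the design points and $\varepsilon_i=Y_i-2$. In each experiment, let $L_\alpha$ be the likelihood ratio of $g_\alpha$ to the null. Direct computation gives, uniformly in $\alpha$,

$$\log L_\alpha=T_\alpha-\tfrac12+o_P(1),\qquad\mathbf EL_\alpha^2\to e,\qquad\mathbf EL_\alpha^4+\mathbf ET_\alpha^4=O(1).$$

*A coupling.* Suppose that $\delta(\mathcal E_n,\mathcal E'_n)\to0$ along a subsequence. Apply a nearly optimal kernel to null data. By maximal coupling, modify its output on an event of probability $o(1)$ so that it has exactly the null law of $\mathcal E'_n$. Since $\mathbf EL_\alpha^2=O(1)$, that event also has probability $o(1)$ under the law tilted by $L_\alpha$. Hence

$$\mathbf E\big|\mathbf E[L_\alpha\mid\text{output}]-L'_\alpha\big|\to0$$

uniformly in $\alpha$.

The fourth moment bounds give $\mathbf EL_\alpha L'_\alpha\to e$, so $\mathbf E(L_\alpha-L'_\alpha)^2\to0$. Thus $T_\alpha-T'_\alpha\to0$ in probability, and then in $L^2$, uniformly in $\alpha$. We have obtained a coupling of the two null laws with

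$$\mathbf E|T-T'|^2=o(N).\tag{12}$$

The suprema below are taken over a grid with $e^{Cd_0\log n}$ points in the $rd_0$ coordinates used. The discretization error is negligible, since $\chi$ has a Lipschitz constant that is polynomial in $n$.

*White noise against either sample.* We have $|\chi(x)|^2=N$, so the Gaussian maximal inequality gives

$$\mathbf E\sup_x\langle T^{\mathcal W},\chi(x)\rangle^2\le CNd_0\log n.$$

Under any coupling, for $T=T^{\mathcal D}$ or $T=T^{\mathcal R}$, it follows from (11) that

$$\mathbf E\langle T^{\mathcal W},T\rangle\le C\sqrt{nNd_0\log n}=o(N).$$

Both vectors have mean squared norm $N$, so this contradicts (12).

*Density estimation against regression.* Let $\kappa(x,x')=\langle\chi(x),\chi(x')\rangle/N$. We claim that

$$\mathbf E\,\Xi\le C_0,\qquad\text{where}\quad\Xi=\sup_x\sum_{i=1}^n\kappa(x,X_i)\in[0,n].\tag{13}$$

For fixed $x$ and uniform $X$, the variable $\kappa=\kappa(x,X)$ is a product of $r$ independent factors $\kappa_1,\dots,\kappa_r$. Each is the average of $d_0$ independent copies of

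$$O=\frac1{M_0}\sum_{\nu=1}^{M_0}\cos(2\pi\nu U),\qquad U\text{ uniform on }[0,1].$$

Here $|O|\le1$, $\mathbf EO=0$ and $\mathbf EO^2=1/(2M_0)$. In particular $\mathbf E\kappa=0$ and $\mathbf E\kappa^2=1/N$.

For $|t|\le\frac12\log M_0$ we have $\mathbf Ee^{tO}\le1+t^2/\sqrt{M_0}$. For larger $|t|$ we have $\mathbf Ee^{tO}\le e^{|t|}$. In both cases $\mathbf Ee^{tO}\le\exp(2t^2/\log M_0)$. So each $\kappa_a$ is sub-Gaussian with variance proxy $4/(d_0\log M_0)$. Since $|\kappa|\le(\kappa_1^2+\kappa_2^2)/2$,

$$\mathbf E\exp\big(|\kappa|\,d_0\log M_0/16\big)\le2.$$

Take $t=d_0\log M_0/(16p)$ for a large constant $p$. Hölder's inequality and $|\kappa|\le1$ give

$$\mathbf Ee^{t\kappa}\le1+t^2\,\mathbf E\big[\kappa^2e^{t|\kappa|}\big]\le1+2t^2N^{-1+1/p}.$$

The exponential maximal inequality over the grid now yields

$$\mathbf E\,\Xi\le1+\frac{Cd_0\log n}t+2nt\,N^{-1+1/p}.$$

The second term is bounded because $\log M_0\asymp\log n$. The third tends to zero for large $p$, by (11) and $\log N=O(\log n)$. This proves (13).

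Finally, let $b=2C_0+1$ and $\pi_0=\mathbf P(\varepsilon_1>b)$, and put

$$a=n^{-1/2}\sum_i\mathbb 1\{\varepsilon_i>b\}\,\chi(X'_i).$$

Then $\mathbf E|a|^2=\pi_0N$ and $\mathbf E\langle a,T^{\mathcal R}\rangle\ge b\pi_0N$.

Let $\widehat\pi$ be the fraction of indices with $\varepsilon_i>b$. Then $\langle a,T^{\mathcal D}\rangle\le N\widehat\pi\,\Xi$. Under any coupling,

$$\mathbf E[\widehat\pi\,\Xi]\le2\pi_0C_0+n\,\mathbf P(\widehat\pi>2\pi_0)=2\pi_0C_0+o(1).$$

Therefore $\mathbf E\langle a,T^{\mathcal R}-T^{\mathcal D}\rangle\ge(\pi_0-o(1))N$. By Cauchy–Schwarz, this contradicts (12). ■
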